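# Set Membership Identification of Well-Excited Switched Linear Systems when Sensor Failures Corrupt Every Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the identification of switched ARX systems under unknown switching, bounded noise, and a fraction $\rho$ of arbitrary output sensor failures. One failure contaminates $n+1$ equations, where $n$ is the autoregressive order, so guarantees based on discarding equations end at $\rho\approx 1/n$. We determine what happens beyond this point. We assume a fixed number of subsystems, bounded outputs, a bound $\kappa$ on the $\ell_1$ norm of the autoregressive polynomials, and a quantitative excitation condition on the fault-free record, with sum of squares certificates up to order $q$. Under these assumptions, failures add $O(\kappa\rho)$ to the worst case identification error, with no further dependence on $n$. A polynomial time algorithm reduces their contribution to $O(\kappa\rho^{1-1/q})$, without dwell time or separation of the subsystems. We also show that the term $\kappa\rho$ is unavoidable, up to logarithmic factors, when $\kappa\rho\le1$ and $n$ exceeds $1/\rho+\kappa^2$ by a polylogarithmic factor. This lower bound holds for an explicit family of two-mode systems driven by white noise.

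*Key words:* System identification, hybrid systems, sensor failures, convex optimization.

## 1 Introduction and Motivation

Fitting a given number of linear subsystems to unlabeled data is NP-hard in general [18], and global methods such as [4] are exponential in the order of the model. For noise-free, well-excited data, the algebraic method of [23] avoids this difficulty. Ozay, Lagoa and Sznaier [19] extended that method to bounded noise and to sensor failures. They model failures as a row sparse perturbation of the embedded data matrix, and point out that $k$ failures may affect $k(n+1)$ rows. They also mention the alternative of using joint moments of the unknown outputs and failure indicators, but set it aside because of its cost.

This row count is a serious restriction. A sensor that fails once every $n+1$ samples leaves no clean row, although almost all of its readings are correct. The same restriction affects guarantees for sparse equation errors [2,3], block thresholding for autoregressions [5], and robust or list-decodable regression [14,15,20], all of which need a supply of uncorrupted equations. Errors-in-variables methods for switched systems [9,11] allow every regressor to be perturbed, but assume independent random errors. Adversarial errors in the samples of a single autonomous linear system are studied in [8,13].

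Motivated by this gap, we ask how much the data still reveal when every row is corrupted, and whether it can be extracted efficiently. Let $\epsilon$ bound the process noise and let $\kappa$ bound the $\ell_1$ norm of the autoregressive polynomials. For a fixed number of subsystems, bounded outputs, and a fault-free record that is well excited in the sense of Assumption 1, the answers are as follows.

1. Every model consistent with the data has error $O(\epsilon+\kappa\rho)$. The error is $O(\epsilon)$ if $\rho n$ is below a constant (Theorem 1).
2. Error $O(\epsilon+\kappa\rho^{1-1/q})$ can be achieved in polynomial time, where $q$ is the fixed order of the moments in Assumption 1 (Theorem 2). For bounded $\kappa$, the tolerable failure rate is therefore independent of $n$.
3. If $\kappa\rho\le 1$ and $n$ exceeds $1/\rho+\kappa^2$ by a polylogarithmic factor, there are well-excited records of two-mode systems whose consistency set has diameter at least $\kappa\rho$, up to logarithmic factors (Theorem 3). The logarithms involve the record length and $1/\epsilon$, so $\epsilon$ may be far smaller than $\kappa\rho$.

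Thus the rate $1/n$ marks, up to logarithms, a real transition. Beyond it an error floor appears, but identification remains possible until $\rho$ approaches $1/\kappa$. To our knowledge, Theorem 2 is the first polynomial time guarantee for switched ARX identification under adversarial failures that leave no equation clean.

Several ingredients come from elsewhere. Contamination of individual entries, rather than rows, is studied in [1,7], and $\ell_1$ norms are used to control errors in the regressors in [22]. Treating the clean data as unknowns of a moment relaxation, and analyzing it through certified moment bounds, follows [15,16]. The lower bound adapts the noise shaping filters that Güntürk [10] designed for one-bit quantization. Here the quantizer bits are the modes that were active while the sensor was down.

Section 2 collects background on moment relaxations. Section 3 states the problem and proves the upper bounds, and Section 4 proves the lower bound. Section 5 gives examples and Section 6 concludes.

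## 2 Preliminaries

### 2.1 Notation

$\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. For a sequence $x_t$ and a switching sequence $\sigma_t$, put

$$\langle x\rangle\doteq\frac1T\sum_{t=1}^Tx_t,\qquad \langle x\rangle_i\doteq\frac1T\sum_{t:\,\sigma_t=i}x_t .$$

SOS stands for sum of squares of polynomials.

### 2.2 Moment Relaxations

Consider polynomial constraints $g_j\ge0$ of positive degree, with each equality written as two inequalities. We write $p\preceq P$ if $P-p$ is a sum of terms, each a square times a possibly empty product of the $g_j$. The degree of this certificate is the largest degree of a term. We write $|p|\preceq P$ if $\pm p\preceq P$.

A *moment functional of order $d$* is a linear functional $\mathcal E$ on polynomials of degree at most $d$, with $\mathcal E(1)=1$, that is nonnegative on all such terms of degree at most $d$. For fixed $d$, finding one is a semidefinite program of polynomial size [17]. Evaluation at a feasible point is a moment functional. Every moment functional respects certificates of degree at most $d$, and satisfies the Cauchy–Schwarz inequality for polynomials of degree at most $d/2$.

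We use three rules, in which $q$ is even.

* **(R1)** If $|p|\preceq P$ and $|p'|\preceq P'$, then $|pp'|\preceq PP'$. Indeed, $2(PP'-pp')=(P-p)(P'+p')+(P+p)(P'-p')$.
* **(R2)** $|x|\preceq\lambda+\lambda^{1-q}x^q$ for every $\lambda>0$, since nonnegative univariate polynomials are SOS.
* **(R3)** Every monomial of degree at most $q$ in $x_1,\dots,x_s$ is $\preceq1+\sum_kx_k^q$. This follows from Hurwitz's theorem [12] that $(z_1^q+\dots+z_q^q)/q-z_1\cdots z_q$ is SOS.

## 3 Set Membership Identification with Sensor Failures

We consider switched ARX models

$$y_t=\theta_{\sigma_t}^T\phi_t+\eta_t,\qquad \phi_t\doteq[y_{t-1},\dots,y_{t-n},u_{t-1},\dots,u_{t-n_c}]^T,\qquad 1\le t\le T,\tag{1}$$

with unknown $\sigma_t\in\{1,\dots,s\}$. Put $N\doteq n+n_c$. The input is known, and the sensor returns $\tilde y_t$ for $1-n\le t\le T$. The a priori information is

$$|\eta_t|\le\epsilon,\qquad |y_t|\le M,\qquad |\tilde y_t-y_t|\le\epsilon_m\ \text{ except at no more than }\rho T\text{ instants},\tag{2}$$

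together with

$$\theta_i\in\Theta\doteq\{(a,c)\in\mathbb R^n\times\mathbb R^{n_c}:\ 1+\|a\|_1\le\kappa,\ \|(a,c)\|\le R\}.$$

Here $0\le\rho\le1$. The failure instants and the faulty readings may depend on the whole record. Clipping preserves (2), so we assume $|\tilde y_t|\le M$.

The *consistency set* $\mathcal T$ consists of all $\vartheta=(\vartheta_1,\dots,\vartheta_s)\in\Theta^s$ for which some outputs, noise and switching sequence satisfy (1)–(2) with the given $u$ and $\tilde y$. The error of a model is

$$\operatorname{err}(\vartheta)\doteq\max_i\min_k\|\theta_i-\vartheta_k\|.$$

If the true subsystems are more than $2\operatorname{err}(\vartheta)$ apart, this is the usual parameter error up to relabeling.

**Problem 1 (Worst case error)** *Determine the size of $\sup_{\vartheta\in\mathcal T}\operatorname{err}(\vartheta)$.*

**Problem 2 (Identification)** *Find a model with comparable error in polynomial time.*

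Both problems require some excitation. The following condition concerns only the true regressors, and does not restrict the failures.

**Assumption 1** *For an even integer $q\ge4s$ and constants $0<\gamma\le1\le K$, the following polynomials in $v,v_1,\dots,v_s\in\mathbb R^N$ are SOS:*

$$K^q\|v\|^q-\langle(v^T\phi)^q\rangle,\tag{3}$$

$$\Big\langle\prod_{k=1}^s(v_k^T\phi)^2\Big\rangle_i-\gamma^2\prod_{k=1}^s\|v_k\|^2,\qquad i=1,\dots,s.\tag{4}$$

**Remark 1** Condition (4) is a quantitative relative of the rank conditions in [19,23]. It holds if, for each mode, the degree $s$ Veronese matrix of its regressors has full column rank and smallest singular value at least $\gamma\sqrt{s!\,T}$; see (A.1). Section 5.1 gives systems for which Assumption 1 holds with constants independent of $n$.

In the rest of this section, constants depend only on $s,q,\gamma$ and $K$.

### 3.1 Size of the consistency set

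Put $K_1\doteq1+sK^q$ and $\alpha\doteq\gamma^4/(4K_1)$.

**Lemma 1** *Under Assumption 1, for every mode $i$ and all $v_1,\dots,v_s$, at least $\alpha T$ instants with $\sigma_t=i$ satisfy $|v_k^T\phi_t|\ge\alpha\|v_k\|$ for all $k$.*

*Proof:* It suffices to consider unit vectors. Let $Z_t=\max\{1,|v_1^T\phi_t|,\dots,|v_s^T\phi_t|\}$, so that $\langle Z^q\rangle\le K_1$. Let $pT$ be the number of instants in question. At the other instants of mode $i$, the product in (4) is at most $\alpha^2Z_t^{2s-2}$. The Cauchy–Schwarz inequality and $4s\le q$ then give $\gamma^2\le\alpha^2K_1+\sqrt{pK_1}$. Since $\alpha^2K_1\le\gamma^2/2$, it follows that $p\ge\alpha$. □

Let $\tilde\phi_t$ be the regressor formed from $\tilde y$. Define the computable score

$$\operatorname{miss}(\vartheta,\tau)\doteq\frac1T\#\Big\{t:\ \min_k|\tilde y_t-\vartheta_k^T\tilde\phi_t|>\tau\Big\}.$$

Put $C_0\doteq16s/\alpha$ and

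$$\zeta_0\doteq\begin{cases}\epsilon+\kappa\epsilon_m&\text{if }\rho(n+1)\le\alpha/8,\\ \epsilon+\kappa\epsilon_m+\kappa M\rho&\text{otherwise.}\end{cases}$$

For $\vartheta_k=(a_k,c_k)$, write $(b_{k0},\dots,b_{kn})\doteq(1,-a_k)$. On $\Theta$ this vector has $\ell_1$ norm at most $\kappa$.

**Lemma 2** *Under Assumption 1, the following hold for $\vartheta\in\Theta^s$.*

*(a) If $\vartheta\in\mathcal T$, then $\operatorname{miss}(\vartheta,C_0\zeta_0)\le\alpha/8$.*

*(b) If $\operatorname{miss}(\vartheta,\tau)\le\alpha/2$, then $\operatorname{err}(\vartheta)\le(\tau+C_0\zeta_0)/\alpha$.*

*(c) If $\|\vartheta_k-\theta_k\|\le h$ for all $k$, then $\operatorname{miss}(\vartheta,C_0\zeta_0+8sKh/\alpha)\le\alpha/4$.*

*Proof:* Let $y'$ be any output sequence allowed by (2), with regressors $\phi'_t$ and failure indicator $f'$. Then

$$\big|(\tilde y_t-\vartheta_k^T\tilde\phi_t)-(y'_t-\vartheta_k^T\phi'_t)\big|\le\kappa\epsilon_m+2M\sum_{j=0}^n|b_{kj}|f'_{t-j}.\tag{5}$$

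The last term has average at most $2\kappa M\rho$. It also vanishes for all $k$ outside a set of at most $\rho(n+1)T$ instants. Use the second fact if $\rho(n+1)\le\alpha/8$, and Markov's inequality otherwise. In both cases, apart from at most $\alpha T/8$ exceptional instants, the left side of (5) is at most $C_0\zeta_0-\epsilon$ for all $k$.

For (a), take $y'$ to be the outputs that witness $\vartheta\in\mathcal T$. For (b) and (c), take $y'=y$.

For (b), fix $i$ and apply Lemma 1 to $v_k=\theta_i-\vartheta_k$. One of the resulting instants is neither exceptional nor counted in the score. At that instant some $k$ satisfies

$$\alpha\|v_k\|\le|v_k^T\phi_t|=|y_t-\eta_t-\vartheta_k^T\phi_t|\le\tau+C_0\zeta_0 .$$

For (c), condition (3) gives $\langle|(\vartheta_k-\theta_k)^T\phi|\rangle\le Kh$. Hence all $s$ of these terms are at most $8sKh/\alpha$, apart from at most $\alpha T/8$ further instants. At the remaining instants take $k=\sigma_t$. □

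Parts (a) and (b) give an upper bound for Problem 1.

**Theorem 1** *Under Assumption 1, every $\vartheta\in\mathcal T$ satisfies $\operatorname{err}(\vartheta)\le2C_0\zeta_0/\alpha$.*

### 3.2 A moments based convex relaxation

Minimizing the score is a nonconvex problem. We approach it one scale at a time. Given centers $\bar\theta_1,\dots,\bar\theta_s$ and a radius $h$, introduce the variables $\vartheta_k,m_{kj},e_t,o_t,f_t,\chi_{kt}$. The repaired output is $z_t\doteq\tilde y_t+e_t+o_t$. Its residual under mode $k$ is $r_{kt}\doteq z_t-\vartheta_k^T\phi_t(z)$, where $\phi_t(z)$ is formed from $z$ and $u$. The constraints are

$$\begin{aligned}
&|e_t|\le\epsilon_m,\quad |o_t|\le2Mf_t,\quad 0\le f_t\le1,\quad \textstyle\sum_tf_t\le\rho T,\\
&\chi_{kt}\ge0,\quad\textstyle\sum_k\chi_{kt}=1,\quad|\chi_{kt}r_{kt}|\le\epsilon,\\
&|b_{kj}|\le m_{kj},\quad\textstyle\sum_jm_{kj}\le\kappa,\quad\|\vartheta_k-\bar\theta_k\|^2\le h^2 .
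\end{aligned}\tag{6}$$

Each absolute value stands for two polynomial inequalities. From now on let $\rho>0$, and put

$$\zeta\doteq\epsilon+\kappa\epsilon_m+\kappa M\rho^{1-1/q}\ \ge\ \zeta_0 .$$

The proof of Lemma 2 discards instants that depend on $\vartheta$, which cannot be done directly inside the relaxation. The next lemma replaces that step by a low degree certificate. It exchanges the sums over time and over lags, and uses the sparsity of the failures at each lag separately.

**Lemma 3** *Let Assumption 1 hold and let $\mathcal E$ be a moment functional of order $2q$ for (6). Fix $i$, and put*

$$h_k\doteq h+\|\theta_i-\bar\theta_k\|,\qquad v_k\doteq(\theta_i-\vartheta_k)/h_k .$$

*Then $\mathcal E\big(\prod_k\|v_k\|^2\big)\le C\sqrt{\zeta/h}$.*

*Proof:* The last constraint in (6), together with $\|x+x'\|^2\preceq(1+\lambda)\|x\|^2+(1+\lambda^{-1})\|x'\|^2$, gives $\|v_k\|^2\preceq1$. Let $X_{kt}=v_k^T\phi_t$, with the true regressor. By (3),

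$$\langle X_k^q\rangle\preceq K^q.\tag{7}$$

Write the true output as $y_t=\tilde y_t+e^*_t+o^*_t$, where $|e^*_t|\le\epsilon_m$, $|o^*_t|\le2Mf^*_t$, and $f^*$ is the true failure indicator. Whenever $\sigma_t=i$, we have the polynomial identity

$$h_kX_{kt}=r_{kt}-\eta_t+\sum_{j=0}^nb_{kj}(e^*-e)_{t-j}+\sum_{j=0}^nb_{kj}(o^*-o)_{t-j}.$$

Multiply it by $\chi_{kt}X_{kt}$ and apply (R1), noting that $0\preceq\chi_{kt}\preceq1$. Bound $X_{kt}$ by (R2), with parameter $\lambda=\rho^{-1/q}$ in the last sum and parameter $1$ elsewhere. This gives

$$h_k\chi_{kt}X_{kt}^2\preceq2(\epsilon+\kappa\epsilon_m)(1+X_{kt}^q)+2M\sum_jm_{kj}(f+f^*)_{t-j}\big(\lambda+\lambda^{1-q}X_{kt}^q\big).$$

The right side is $\succeq0$ at every instant, so its average over mode $i$ is bounded by its full average. For each fixed lag $j$, (6) and (7) give

$$\big\langle(f+f^*)_{t-j}(\lambda+\lambda^{1-q}X_{kt}^q)\big\rangle\preceq2\rho\lambda+2\lambda^{1-q}K^q\le4K^q\rho^{1-1/q}.$$

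Since $m_{kj}\succeq0$, $\sum_jm_{kj}\preceq\kappa$ and $h_k\ge h$, we obtain

$$\langle\chi_kX_k^2\rangle_i\preceq8K^q\zeta/h.\tag{8}$$

Let $\Pi_{kt}=\prod_{l\ne k}X_{lt}^2$. For any $\Lambda>0$ we have $\Pi_{kt}\preceq\Lambda+\Pi_{kt}^2/\Lambda$. The monomial $X_{kt}^2\Pi_{kt}^2$ has degree $4s-2\le q$, so (R3) and (7) give $\langle X_k^2\Pi_k^2\rangle_i\preceq K_1$. Using (4), $\sum_k\chi_{kt}=1$ and (8),

$$\gamma^2\prod_k\|v_k\|^2\preceq\sum_k\langle\chi_kX_k^2\Pi_k\rangle_i\preceq s\Big(\frac{8K^q\Lambda\zeta}{h}+\frac{K_1}{\Lambda}\Big).$$

All certificates used have degree at most $q+4\le2q$. Take $\Lambda=\sqrt{h/\zeta}$ and apply $\mathcal E$. □

The first moments $\mathcal E(\vartheta_k)$ may average different labelings of the subsystems. The second moments, however, locate all subsystems near a subspace of constant dimension. Put

$$\beta_0\doteq\frac{\alpha^2}{128sK},\qquad\omega\doteq\frac{\beta_0^{4s}}{4\cdot16^s},\qquad S\doteq\frac1{h^2}\sum_k\mathcal E\big((\vartheta_k-\bar\theta_k)(\vartheta_k-\bar\theta_k)^T\big).$$

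Let $U$ be spanned by the centers and by the eigenvectors of $S$ with eigenvalue above $\omega$. The matrix $S$ is positive semidefinite with trace at most $s$, so $\dim U\le s+s/\omega$.

**Lemma 4** *There is a constant $C_1\ge8C_0/\alpha$ with the following property. Let Assumption 1 hold, let $h\ge C_1\zeta$, and suppose $\|\theta_k-\bar\theta_k\|\le h$ for all $k$. Then (6) is feasible. Moreover, for every moment functional of order $2q$, each $\theta_i$ lies within $\beta_0h$ of $U$.*

*Proof:* The true system and record satisfy (6).

Fix $i$. Write the component of $\theta_i$ orthogonal to $U$ as $\beta hx$, with $\|x\|=1$. We may assume $\beta>0$, and $\beta\le1$ because $\bar\theta_i\in U$. Let $Y_k=x^T(\vartheta_k-\bar\theta_k)/h$. Then

$$Y_k^2\preceq1,\qquad\mathcal E(Y_k^2)\le\omega,\qquad x^T(\theta_i-\vartheta_k)=h(\beta-Y_k).$$

Let $J=\{k:\|\theta_i-\bar\theta_k\|<2h\}$. For $k\in J$ we have $h_k\le3h$, so $(\beta-Y_k)^2\preceq9\|v_k\|^2$. For $k\notin J$,

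$$\|\theta_i-\vartheta_k\|^2\succeq\tfrac12\|\theta_i-\bar\theta_k\|^2-h^2\ge h_k^2/9,$$

so $1\preceq9\|v_k\|^2$. Multiplying these inequalities and applying Lemma 3,

$$\mathcal E\Big(\prod_{k\in J}(\beta-Y_k)^2\Big)\le9^sC\sqrt{\zeta/h}.$$

Expand the product. Its constant term is $\beta^{2|J|}\ge\beta^{2s}$, and the absolute values of its coefficients sum to at most $4^s$. By Cauchy–Schwarz, $\mathcal E$ is at most $\sqrt\omega$ in absolute value on each nonconstant monomial. Hence

$$\beta^{2s}\le9^sC/\sqrt{C_1}+4^s\sqrt\omega .$$

The last term equals $\beta_0^{2s}/2$, so $\beta\le\beta_0$ when $C_1$ is large enough. □

### 3.3 Algorithm and convergence

---

**Algorithm 1: Identification by successive halving**

Initialize $h=R$ and $\hat\theta_1=\dots=\hat\theta_s=0$.

WHILE $h\ge C_1\zeta$

1. For each of the $s^s$ maps $\pi$ from $\{1,\dots,s\}$ to itself, set $\bar\theta_k=\hat\theta_{\pi(k)}$ and seek a moment functional of order $2q$ for (6).
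2. For each functional found, form $U$. Take a $\beta_0h$-net of the points of $U$ within $h$ of a center, and project the net onto $\Theta$.
3. Among all $s$-tuples of projected points, let $\hat\theta$ minimize $\operatorname{miss}(\cdot,\alpha h/4)$.
4. Replace $h$ by $h/2$.

RETURN $\hat\theta$

---

We can now state the solution to Problem 2.

**Theorem 2** *Suppose that (1)–(2) hold with $\theta_i\in\Theta$ and $\rho>0$, and that the true record satisfies Assumption 1. Then Algorithm 1 returns $\hat\theta\in\Theta^s$ with*

$$\operatorname{err}(\hat\theta)\le C_1\big(\epsilon+\kappa\epsilon_m+\kappa M\rho^{1-1/q}\big),$$

*where $C_1$ depends only on $s,q,\gamma,K$. For fixed values of these four constants, the algorithm solves $O(\log(2+R/\zeta))$ semidefinite programs of size $(T+N)^{O(q)}$ and runs in polynomial time.*

*Proof:* We show that $\operatorname{err}(\hat\theta)\le h$ throughout. This holds initially. If it holds at the start of a round, some $\pi$ satisfies the hypothesis of Lemma 4.

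For that $\pi$, the projection of $\theta_i$ onto $U$ lies within $h$ of $\bar\theta_i$. The net therefore contains a point within $2\beta_0h$ of $\theta_i$. Projection onto the convex set $\Theta$ does not increase this distance.

Now $C_0\zeta_0\le\alpha h/8$ and $16sK\beta_0/\alpha=\alpha/8$. By Lemma 2(c), the minimum in step 3 is at most $\alpha/4$. By Lemma 2(b), the new estimate has error at most $h/4+h/8<h/2$.

The loop ends with $h<C_1\zeta$. Each net can be chosen with at most $s(3/\beta_0)^{s+s/\omega}$ points, which is a constant. □

**Remark 2** The semidefinite programs need not be solved exactly. All variables in (6) are bounded, and the coefficients of the certificates above are at most exponential in a polynomial of the input length. An accuracy that the ellipsoid method reaches in polynomial time therefore changes only the constants. The same applies to the eigenvectors and projections.

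## 4 Limits Imposed by Sensor Failures

One might hope to remove the term $\kappa\rho$ by reconstructing the lost outputs from the dynamics. This section shows that switching can prevent it. Consider the two-mode system

$$y_t=\sigma_t\Big(u_{t-1}+\sum_{j=1}^na_jy_{t-j}\Big),\qquad y_t=0\ \text{ for }t\le0.\tag{9}$$

The inputs are independent and uniform on $[-1,1]$. The $\sigma_t$ are independent fair signs, independent of the input. The two subsystems are $\pm(a,1)$.

**Theorem 3** *There are absolute constants $c,C>0$, and constants $C_q$ for even $q\ge8$, with the following property. Let $s=2$, $n_c=1$, $M=R=2$, $\epsilon_m=0$, $0<\epsilon\le1$, $\kappa\ge2$ and $0<\rho\le1/\kappa$. Put $\ell\doteq\lceil\log_2(2T/\epsilon)\rceil$, and suppose that*

$$n\ge C\ell^2\big(1/\rho+\kappa^2+\ell\big),\qquad T\ge C_q\,n^{q+2}.$$

*Then there is a vector $a$, with $\pm(a,1)\in\Theta$, such that with probability at least $0.9$:*

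*(i) the record of (9) satisfies $|y_t|\le2$ and Assumption 1, with $\gamma$ and $K$ depending only on $q$;*

*(ii) for the data $\tilde y=y$, the set $\mathcal T$ also contains a model $\pm(a',1)$ with*

$$\|a'-a\|\ge c\,\kappa\rho/\ell^{3/2}.$$

The data in (ii) contain neither noise nor failures. The mere possibility of failures leaves two separated models indistinguishable. Any estimate then has error at least $\|a'-a\|/2$ for one of them.

The proof changes the mode at a sparse set of instants, so that a low-pass filter sees almost exactly a rescaled copy of the output. We first construct the extrapolation weights that it needs.

### 4.1 Extrapolation weights

The following is a version, for irregular nodes, of the filter construction in [10].

**Lemma 5** *There are an absolute integer $D\ge4$ and numbers $\omega_j\ge0$, with $\sum_{j\ge0}\omega_j\le0.1$, such that the following holds for every $\ell$. If $\nu_j\in[Dj^2,Dj^2+2]$ for $0\le j<\ell$, the weights*

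$$H_j\doteq\prod_{i\ne j}\frac{\nu_i}{\nu_i-\nu_j}$$

*satisfy $|H_0-1|\le\omega_0$ and $|H_j|\le\omega_j$ for $j\ge1$. Moreover, for $F\in C^\ell(\mathbb R)$,*

$$\Big|F(0)-\sum_jH_jF(\nu_j)\Big|\le(2D\ell)^\ell\sup|F^{(\ell)}|.\tag{10}$$

*Proof:* Each factor of $H_0$ is $1+O(1/(Di^2))$, so $H_0=1+O(1/D)$.

Let $j\ge1$. The factor with $i=0$ is $O(1/(Dj^2))$. Since $|i^2-j^2|\ge(i-j)^2$, each other factor has absolute value at most

$$\frac{i^2}{|i^2-j^2|}\Big(1+\frac2{Di^2}\Big)\Big(1-\frac2{D(i-j)^2}\Big)^{-1}.$$

The product of the two correction terms over $i$ is bounded by an absolute constant. With $m=\ell-1$,

$$\prod_{1\le i\le m,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2 .$$

Thus $|H_j|=O(1/(Dj^2))$, and the first claim follows for large $D$.

The $H_j$ are the Lagrange weights for evaluation at $0$. The interpolation remainder is at most $\sup|F^{(\ell)}|\prod_j\nu_j/\ell!$, and $\prod_j\nu_j\le(2D)^\ell((\ell-1)!)^2$. This gives (10). □

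### 4.2 Proof of Theorem 3

*Step 1: the system.* For a large absolute constant $C_P$, put

$$P=\lceil C_P(1/\rho+\kappa^2+\ell)\rceil,\qquad Q=\lfloor\rho P/100\rfloor,\qquad W=8D\ell P,\qquad A=(\kappa-1)/2 .$$

Let $\psi$ be the $(\ell+2)$-fold convolution of the indicator of $[0,1]$. It is of class $C^\ell$ and supported on $[0,\ell+2]$. It satisfies $0\le\psi\le1$, $|\psi^{(\ell)}|\le2^\ell$ and $\sum_j\psi(j/W)=W$.

Set $a_j=A\psi(j/W)/W$. The hypothesis on $n$ ensures that $n\ge(\ell+2)W$. Hence

$$\|a\|_1=A,\qquad \frac{A^2}{(\ell+2)W}\le\|a\|^2\le\frac{A^2}W\le\frac1{C_P\ell}.\tag{11}$$

*Step 2: the record.* Divide time into cells $I_k=\{kP+1,\dots,(k+1)P\}$. Call the cells with $0\le k<\lceil T/P\rceil$ *active*, and continue the experiment to the end of the last active cell.

Let $\tau_0\le0.05$ be the absolute constant fixed in Appendix A. Define an auxiliary process by $y_t=\sigma_t(u_{t-1}+w_t)$, where $w_t$ is the sum in (9) clipped to $[-\tau_0,\tau_0]$. Its outputs are martingale differences bounded by $2$. Apply Azuma's and Chernoff's inequalities [6], using (11), $\ell\ge\log_2T$ and a union bound. For large $C_P$, the following hold with probability at least $0.99$ in all active cells:

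* The clipping is never active. The process therefore coincides with (9), and $|y_t|\le1.05$.
* Each cell has at least $Q$ instants with $\sigma_tu_{t-1}\ge0.95$, and at least $Q$ with $\sigma_tu_{t-1}\le-0.95$. Each of these has probability $1/40$ per instant.
* Every partial sum of $y$ over an initial segment of a cell is at most $B\doteq8\sqrt{P\ell}$ in absolute value.

Appendix A shows that the auxiliary process satisfies Assumption 1 with probability at least $0.99$. This proves (i). The rest of the proof is deterministic.

*Step 3: noise shaping.* Put $\delta=\min\{1/2,\ Q/(6B)\}$. We construct $d_j\in\{0,2y_j\}$, with at most $2Q$ nonzero values per active cell and $d_j=0$ for $j\le0$, such that

$$\Big|\sum_j\psi\Big(\frac{t-j}W\Big)(\delta y_j-d_j)\Big|\le\epsilon\qquad\text{for all }t\le T.\tag{12}$$

Form $Q$ positive and $Q$ negative *tracks*, pairwise disjoint. Each track has one node $t_k$ in every cell $I_k$, $k\ge0$. In active cells, choose $y_{t_k}\in[0.9,1.05]$ on positive tracks and $-y_{t_k}\in[0.9,1.05]$ on negative tracks. Later nodes are arbitrary.

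Fix a positive track. To *transfer* a signed mass located at $x\in I_{k-1}$ means to replace it by masses at the nodes $t_{k+Dj^2}$, $0\le j<\ell$. These are the original mass times the weights $H_j$ of Lemma 5, with $\nu_j=(t_{k+Dj^2}-x)/P$. By (10), transferring a unit mass changes its sum against $\psi((t-\cdot)/W)$ by at most

$$(2D\ell)^\ell(2P/W)^\ell=2^{-\ell}.\tag{13}$$

Start with mass $\delta y_x/(2Q)$ at every instant $x$ of the active cells. Add a unit mass at $kP\in I_{k-1}$ for each active $k$, and transfer all these masses once. Then visit the active nodes in order. If node $t_k$ holds mass $g_k$, leave there whichever of $0$ and $2y_{t_k}$ is nearer to $g_k$. Call this value $d_{t_k}$, and transfer the remainder.

We claim that every remainder is at most $1.1$ in absolute value. Assume this for earlier nodes. The mass $g_k$ comes from the cells $I_{k-1-Dj^2}$ and has three parts.

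* The unit masses contribute a number in $[0.9,1.1]$.
* The earlier remainders contribute at most $1.1\cdot1.1$ in absolute value.
* The output masses contribute at most $1.1\,\delta B/(2Q)<0.1$ in absolute value. Indeed, as $x$ moves through one cell, $H_j$ keeps its sign and $|H_j|$ does not increase, since all target nodes lie to the right. Summation by parts therefore bounds $|\sum_xH_jy_x|$ by $B\max|H_j|$.

Thus $g_k\in[-0.41,2.41]$. Since $2y_{t_k}\in[1.8,2.1]$, the new remainder is at most $1.1$ in absolute value, as claimed.

On each negative track, apply the same procedure to $-y$ and negate all masses. Set $d_j=0$ at all other instants.

Summed over the $2Q$ tracks, the unit masses cancel and the initial masses add up to $\delta y$. The final masses are $d$, plus masses located after $T$, where $\psi((t-\cdot)/W)$ vanishes. The total absolute mass transferred is at most

$$1.05\,\delta\cdot2T+2.1\cdot2Q\lceil T/P\rceil\le2T .$$

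By (13), the left side of (12) is at most $2T\,2^{-\ell}\le\epsilon$.

*Step 4: the second explanation.* Put $y'=y-d$ and $a'=a/(1-\delta)$. Reverse $\sigma_t$ wherever $d_t\ne0$, and call the result $\sigma'_t$. At those instants $y'_t=-y_t$, so for all $t$,

$$y'_t=\sigma'_t\Big(u_{t-1}+\sum_ja_jy_{t-j}\Big).$$

On the other hand,

$$\sum_ja'_jy'_{t-j}-\sum_ja_jy_{t-j}=\sum_ja'_j(\delta y-d)_{t-j}.$$

By (12) and $2A\le W$, this is at most $\epsilon$ in absolute value. Hence $y'$ is an admissible output of the model $\pm(a',1)$. It satisfies $|y'_t|\le2$, and it differs from the data at no more than $2Q\lceil T/P\rceil\le\rho T$ instants. Also $1+\|a'\|_1\le\kappa$ and $\|(a',1)\|\le2$. The model therefore belongs to $\mathcal T$.

Finally, $\kappa\rho\le1$ implies that $\rho\sqrt{P/\ell}$ is bounded by an absolute constant. Therefore $\delta\ge c'\rho\sqrt{P/\ell}$ for an absolute $c'>0$. By (11),

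$$\|a'-a\|\ge\delta\|a\|\ge c'\rho\sqrt{\frac P\ell}\;\frac{\kappa/4}{\sqrt{8D\ell(\ell+2)P}}\ge\frac{c\,\kappa\rho}{\ell^{3/2}}.\qquad\square$$

**Remark 3** The lower bound is meant in the set membership sense. Assumption 1 is proved for the true record, exactly as Theorems 1 and 2 require. It is not part of the a priori information that defines $\mathcal T$, and it is not claimed for the alternative record $y'$.

## 5 Illustrative Examples

The examples in this section are analytical.

### 5.1 White input and arbitrary exogenous switching

Fix any switching sequence. Let $\eta=0$ and $y_t=0$ for $t\le0$, and let the inputs be independent and uniform on $[-1,1]$. Then $y=Gu$ and $\phi_t=G_tu$ for deterministic matrices $G$ and $G_t$.

**Proposition 1** *Let $q\ge4s$ be even. Suppose that all rows and columns of $G$ have $\ell_1$ norm at most $L$, where $L\ge1$, and that $\|G_t\|\le K_0$ for all $t$. Suppose also that each mode is active at $pT$ or more instants at which the smallest eigenvalue of $G_tG_t^T$ is at least $\mu^2>0$. If $T\ge CN^qL^{2q}$, then Assumption 1 holds with probability at least $0.99$. Here $C,\gamma,K$ depend only on $s,q,p,\mu,K_0$.*

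The proof is in Appendix A.

For a concrete class, take $n_c=1$, $1/2\le|c_i|\le1$ and $\sum_j\max_i|a_{ij}|\le1/2$. Then $G=(I-\mathbf A)^{-1}\mathbf C$, where $\mathbf C$ is diagonal and $\mathbf A$ has induced $\ell_1$, $\ell_2$ and $\ell_\infty$ norms at most $1/2$. One may take $L=K_0=M=2$ and $\kappa=3/2$, with $\mu=1/3$ for $t>n$.

Arbitrary process noise bounded by $\epsilon$ moves each output by at most $2\epsilon$. It can therefore be treated as measurement noise on the noise-free record. If each mode is active for a fixed fraction of a polynomially long record, Algorithm 1 has error $O(\epsilon+\rho^{1-1/q})$ with probability at least $0.99$. The bound holds for every order $n$ and every pattern of failures.

### 5.2 Systems without an $\ell_1$ bound

Let $M=R=2$ and $\epsilon_m=0$, and let Assumption 1 hold. With no information on $\|a_i\|_1$, one may always take $\kappa=1+2\sqrt n$. Theorem 3, applied with the smaller value $\kappa\asymp\sqrt n/\ell$, gives a lower bound when $n\ge C\ell^3$ and $T\ge C_qn^{q+2}$.

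| Failure rate | Error of every consistent model | Error of some consistent model for (9) |
|---|---|---|
| $\rho\le c/n$ | $O(\epsilon)$ | no bound claimed |
| $C\ell^2/n\le\rho\le1/\sqrt n$ | $O(\epsilon+\rho\sqrt n)$ | $\Omega(\rho\sqrt n/\ell^{5/2})$ |

There are thus two critical rates, up to logarithms. The error floor appears at $1/n$, and it reaches constant size at $1/\sqrt n$. If $\rho=n^{-b}$ with $b>1/2$, and Assumption 1 holds for some $q>2b/(2b-1)$, the contribution of the failures in Theorem 2 tends to zero as $n$ grows.

## 6 Conclusions

This paper considered switched ARX identification when sensor failures may corrupt every equation. For a fixed number of subsystems, bounded outputs and records satisfying Assumption 1, the effect of the failures is governed by the $\ell_1$ norm of the autoregressive polynomials. They add $O(\kappa M\rho)$ to the worst case error. This is sharp up to logarithms in the range of Theorem 3, and it is attained in polynomial time up to a factor $\rho^{-1/q}$.

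Some limitations remain. The estimate is close to the true system but need not belong to $\mathcal T$. The semidefinite programs and nets are large, so Algorithm 1 establishes tractability and is not yet a practical method. It is also open whether the factor $\rho^{-1/q}$ can be removed at a fixed order of the relaxation.

## A Verification of the excitation condition

In this appendix $\preceq$ means that the difference is SOS, and $\mathbb E$ is an ordinary expectation. Expectations preserve $\preceq$, because the SOS polynomials of a given degree form a closed convex cone.

### A.1 Four auxiliary facts

*Products of linear forms.* For $f=\sum_\nu f_\nu x^\nu$, let $\|f\|_*^2=\sum_\nu\nu!\,f_\nu^2$. In this norm, multiplication by $v^Tx$ is adjoint to the directional derivative $\partial_v$. Hence $\|(v^Tx)f\|_*^2=\|v\|^2\|f\|_*^2+\|\partial_vf\|_*^2$; see [21]. By induction, $f=\prod_{k=1}^sv_k^Tx$ satisfies

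$$s!\sum_\nu f_\nu^2\succeq\|f\|_*^2\succeq\prod_k\|v_k\|^2.\tag{A.1}$$

Let $\xi$ have independent entries, uniform on $[-1,1]$. Expand $f$ in products of monic Legendre polynomials, which are orthogonal. The coefficients of top degree are the $f_\nu$. Thus, for some $c_s>0$ depending only on $s$,

$$\mathbb E\prod_k(v_k^T\xi)^2\succeq c_s\prod_k\|v_k\|^2.\tag{A.2}$$

*Upper moments.* Suppose $|x_j|\le L$, and each $x_j$ is symmetric conditionally on its predecessors. Then

$$\mathbb E(v^Tx)^q\preceq(q-1)!!\,L^q\|v\|^q.\tag{A.3}$$

To see this, replace the entries, from last to first, by independent $\mathcal N(0,L^2)$ variables. At step $j$, expand in powers of the earlier sum, of $v_jx_j$, and of the later Gaussian sum. Only terms with three even exponents survive. Since $x_j^{2b}\le L^{2b}$ is at most the corresponding Gaussian moment, each replacement adds an SOS polynomial.

*Mixed moments.* Let $x_j$ and $x'_j$ be martingale differences for one filtration, bounded by $L$ and $L'$. Then

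$$\mathbb E\big[(v_1^Tx)^2(v_2^Tx')^2\big]\preceq9L^2L'^2\|v_1\|^2\|v_2\|^2.\tag{A.4}$$

Indeed, split $\sum_{j,k}v_{1j}v_{2k}x_jx'_k$ into the parts $j<k$, $j>k$ and $j=k$. Each part has second moment $\preceq L^2L'^2\|v_1\|^2\|v_2\|^2$. For the first two this follows from orthogonality of martingale differences, and for the third from Lagrange's identity.

*From expectations to averages.* The averages in (3) and (4) are quadratic forms in $v^{\otimes q/2}$ and $v_1\otimes\dots\otimes v_s$. Their matrices have at most $N^q$ entries. Each entry is the average of a monomial in $\phi_t$, possibly times a mode indicator. A perturbation of norm $\Delta$ changes the forms by at most $\Delta\|v\|^q$ and $\Delta\prod_k\|v_k\|^2$ in the order $\preceq$.

Suppose that (3) and (4) hold in expectation, and that each entry has variance at most $V/T$. Markov's inequality for the squared Frobenius norm then gives Assumption 1, with constants $\gamma/2$ and $2K$, with probability $0.99$ once $T\ge CN^qV$.

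### A.2 Proof of Proposition 1

Apply (A.3) to $G_t^Tv$ and (A.2) to the vectors $G_t^Tv_k$. Together with the bounds on $G_t$, these give (3) and (4) in expectation, with $\gamma^2=\min\{1,pc_s\mu^{2s}\}$.

Changing one input changes each monomial average by at most $C_qL^q/T$. There are at most $2T$ inputs, so the Efron–Stein inequality [6] gives $V\le C_q'L^{2q}$. □

### A.3 The auxiliary process of Theorem 3

Listed in time order, the entries of $\phi_t$ are conditionally symmetric and bounded by $2$. Thus (A.3) gives (3) in expectation.

For $t>n$, write $\phi_t=\xi+z$. The vector $\xi$ has the independent uniform entries $\sigma_ju_{j-1}$, $t-n\le j<t$, and $u_{t-1}$. The vector $z$ has the entries $\sigma_jw_j$ and $0$, which are martingale differences bounded by $\tau_0$. Now

$$(v_1^T\xi)(v_2^T\xi)=(v_1^T\phi_t)(v_2^T\phi_t)-(v_1^Tz)(v_2^T\phi_t)-(v_1^T\xi)(v_2^Tz).$$

Squaring and using (A.2) and (A.4),

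$$\mathbb E\big[(v_1^T\phi_t)^2(v_2^T\phi_t)^2\big]\succeq\big(c_2/3-45\tau_0^2\big)\|v_1\|^2\|v_2\|^2 .$$

Fix $\tau_0\le0.05$ with $45\tau_0^2\le c_2/6$. Since $\sigma_t$ is independent of $\phi_t$ and $T\ge2n$, condition (4) holds in expectation with an absolute constant.

It remains to bound the variances. Resample one pair $(\sigma_j,u_{j-1})$, and let $\Delta_t$ be the resulting change in $y_t$. Then $\Delta_t=0$ for $t<j$, and $|\Delta_j|\le4$. For $t>j$, $\Delta_t$ is $\sigma_t$ times a function of the past, and $|\Delta_t|\le|\sum_ka_k\Delta_{t-k}|$. The $\Delta_t$ are therefore orthogonal, and

$$\mathbb E\Delta_t^2\le\sum_ka_k^2\,\mathbb E\Delta_{t-k}^2 .$$

Since $\|a\|^2\le1/2$, induction gives $\mathbb E\Delta_t^2\le16\cdot2^{-(t-j)/n}$. Hence $\sum_t|\Delta_t|$ has $L^2$ norm $O(n)$. Each monomial average changes by at most $C_q(1+\sum_t|\Delta_t|)/T$, so the Efron–Stein inequality gives $V=O_q(n^2)$. Assumption 1 thus holds with probability at least $0.99$ when $T\ge C_qn^{q+2}$, for a sufficiently large $C_q$. □
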